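# Polynomial-time data-driven optimal control of unknown control-affine systems with a smooth, linearly parametrized value function

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven methods for nonlinear optimal control often write the value function as a linear combination of $N$ features, in the hope of avoiding a cost exponential in the state dimension. For general Markov decision processes this hope is known to fail. We justify it for continuous-time control-affine systems with a quadratic input cost and a smooth, nondegenerate state cost. Fix $\alpha\in(0,1]$. Suppose that, near a sublevel set, the drift is $C^{1,\alpha}$ and the optimal value function is $C^{2,\alpha}$ and within an inverse-polynomial error of a bounded combination of known $C^{2,\alpha}$ features. Suppose also that short, noisy, constant-input experiments can be started from chosen states. We give a policy iteration that computes the value function and its gradient at prescribed states. Its numbers of experiments and arithmetic operations are polynomial in the dimensions, $N$, the number of states, the regularity bounds, the noise level and the inverse accuracy. It needs no parametric model, no initial stabilizing policy, and no assumption on the value functions of other policies. If the prescribed states are norming for the features and the input matrix is approximately known, it yields an exponentially stabilizing, near-optimal feedback on a whole sublevel set. Under the same assumptions, experiments fixed in advance can require exponentially many measurements. For $\alpha=0$, the problem is NP-hard under randomized reductions even when the model is known.

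## 1. Introduction

The optimal feedback of a nonlinear system is encoded in its value function, which solves the Hamilton–Jacobi–Bellman (HJB) equation. Grid methods for this equation have a cost exponential in the state dimension $n$. Practical methods therefore expand the value function in $N$ features, such as polynomials or the outputs of a random hidden layer, and fit the coefficients by policy iteration (Beard et al., 1997; Meng et al., 2024). Ehring et al. (2025) study the well-posedness of the exact iteration.

When the dynamics are unknown, one can estimate the value function directly from trajectories (Jiang and Jiang, 2017) or identify a model first. Zeng et al. (2024) take the second route. They estimate the Koopman generator from constant-input experiments through its Yosida approximation, and then run least-squares policy iteration, with good results in up to nine dimensions. Their analysis is qualitative and treats one iteration at a time. It also assumes data dense enough to identify the vector field uniformly.

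This leaves open the question that motivates such methods: *if $N$ features represent the optimal value function, can it be learned at a cost polynomial in $n$ and $N$?* There are two difficulties. The value functions of intermediate policies need not be close to the span of the features. Moreover, a small residual at sampled states says little about the states visited by optimal trajectories. The closest guarantees for nonlinear control do not answer the question. Chen and Zhu (2026) carry Koopman sampling errors through to the closed loop, starting from a dictionary model of the dynamics. Kakade et al. (2020) assume linearly parametrized dynamics and a planning oracle. Pfrommer et al. (2023) obtain approximate stationary points.

Reinforcement learning theory suggests a negative answer. With deterministic transitions, noisy rewards and an exactly linear optimal value function, planning can require exponentially many simulator calls (Weisz et al., 2022). It is computationally hard even with a constant number of actions (Kane et al., 2022). Positive results rely on further hypotheses or resources. Examples are exact observations (Wen and Van Roy, 2013), a gap between the best action and all others (Du et al., 2020b; Mhammedi et al., 2024), linear value functions for all policies (Yin et al., 2022), and global nonconvex optimization (Jiang et al., 2017).

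We show that the answer is positive for control-affine systems with a quadratic input cost and a sufficiently smooth value function. Our contributions are the following.

- We give a policy iteration with polynomial sample and arithmetic complexity (Theorem 1). It assumes $C^{2,\alpha}$ regularity, an inverse-polynomial approximation error, and the freedom to choose initial states and sampling times. The bound has no factor exponential in a Lipschitz constant or a settling time. To our knowledge, it is the first such guarantee of global optimality in which only the optimal value function is parametrized.
- Given a norming set for the features and an approximation of the input matrix, we obtain exponential stability and near-optimal cost on an entire sublevel set (Corollary 2).
- We show that the experiments must be chosen adaptively (Theorem 3), and that the Hölder exponent cannot be lowered to zero unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

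Several ingredients come from earlier work. Rollouts guarded by an uncertainty test appear in Du et al. (2020b) and Yin et al. (2022), and the determinant argument that counts updates is standard (Abbasi-Yadkori et al., 2011). The quadratic accuracy of policy improvement goes back to Kleinman (1968) and is used for fast statistical rates by Duan and Wainwright (2024). Navasca and Krener (2007) continue HJB solutions outward from the equilibrium. Our search adapts the edge-tracking bisection of Skufca et al. (2006). The new points are that quadratic accuracy can replace an action gap, and that bisection finds in polynomial time a state where this accuracy yields new information.

## 2. Problem formulation

Let
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
where $f,g$ are unknown and locally Lipschitz, and $f(0)=0$. For a known state cost $Q\ge0$ with $Q(0)=0$, define
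$$J(x,u)=\int_0^\infty \big(Q(x(t))+|u(t)|^2\big)\,dt,\qquad V(x)=\inf_u J(x,u).$$
A constant positive definite input weight reduces to this form by a linear change of input.

The region of interest $\mathcal X$ is compact and star-shaped about $0$, with $c=\sup_{\mathcal X}V<\infty$. Put
$$\Omega=\{V\le c+1\},\qquad \mathcal N=\{x:\operatorname{dist}(x,\Omega)<1\}.$$
The learner knows neither $c$ nor $\Omega$. All norms are Euclidean or the induced operator norms. We write $\|\cdot\|_{k,\alpha}$ for the largest of the suprema on $\mathcal N$ of the derivatives of orders $0,\dots,k$ and the $\alpha$-Hölder constant of the $k$-th derivative.

**Assumption 1 (Regularity).** For known $\alpha\in(0,1]$ and $b\ge\max\{100,2n,m\}$,
$$\|f\|_{1,\alpha},\ \|g\|_{0,1},\ \|Q\|_{2,\alpha},\ \|V\|_{2,\alpha}\le b,\qquad Q(x),\,V(x)\ge |x|^2/b\ \text{ on }\mathcal N .$$

**Assumption 2 (Features).** A known map $\varphi$ with values in $\mathbb R^N$ satisfies $\|\varphi\|_{2,\alpha}\le b$. There is an unknown $\beta^*$ with $|\beta^*|\le1$ such that $|V-\beta^*\cdot\varphi|\le\zeta$ on $\mathcal N$.

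The unit bound on $\beta^*$ is a normalization, since a larger bound can be absorbed into $\varphi$ and $b$. The features $\varphi(x)$ may, for example, be the outputs of a fixed hidden layer. Assumption 2 does not place $f$ or $g$ in any finite-dimensional class.

An *experiment* consists of an initial state $x$, a constant input $u\in[-1,1]^m$, and sampling times in $[0,1]$. It returns the states $S^t(x,u)$ at those times, each with independent Gaussian noise of covariance $\sigma^2I$, where $\sigma\ge0$ is known. We measure computation in real arithmetic operations and evaluations of $Q$, $\varphi$ and their derivatives.

## 3. Preliminaries of policy iteration and the Koopman generator

### 3.1 Policy improvement

Where $V$ is differentiable, it satisfies the HJB equation (Bardi and Capuzzo-Dolcetta, 1997)
$$Q+\nabla V\cdot f-\tfrac14|g^T\nabla V|^2=0. \tag{2}$$
With $\kappa^*=-\frac12g^T\nabla V$, completing the square gives
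$$Q(x)+|u|^2+\nabla V(x)\cdot F(x,u)=|u-\kappa^*(x)|^2 . \tag{3}$$
Thus an error in the gradient used for policy improvement enters the cost quadratically.

We also use the standard converse, called *verification*. Suppose $Q$ is bounded below by a positive multiple of $|x|^2$. Let a solution of (2) on $\mathbb R^n$ have a locally Lipschitz gradient and lie between two positive multiples of $|x|^2$. Then it is the value function, and every input of finite cost satisfies
$$J(x,u)=V(x)+\int_0^\infty|u-\kappa^*(x(t))|^2dt. \tag{4}$$
To see this, integrate (3) and note that finite cost forces $\liminf|x(t)|=0$. The feedback $\kappa^*$ decreases the solution along trajectories, so it has finite cost.

### 3.2 The Yosida approximation

For a constant input, the Koopman operators $\psi\mapsto\psi\circ S^t(\cdot,u)$ have generator $F(\cdot,u)\cdot\nabla$. Its Yosida approximation, applied to the coordinate functions, is
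$$\lambda^2\int_0^\infty e^{-\lambda t}\big(S^t(x,u)-x\big)\,dt .$$
Zeng et al. (2024) fit a global model to a truncation of this expression. We use it only at individual states.

## 4. Description of the method

The method enlarges, starting from the origin, the set of states at which a least-squares fit of $V$ can be trusted. Suppose the fit has error of order $r^{2+\alpha}$ on balls of radius $r$ along a trajectory. Its gradient then has error of order $r^{1+\alpha}$. By (3), the cost of the improved policy equals $V$ up to order $r^{2+2\alpha}$. The gain $r^\alpha$ pays for the factor of about $\sqrt N$ lost when the fit is extrapolated, so errors do not accumulate across iterations.

The inputs are target states $z_1,\dots,z_M\in\mathcal X$, an accuracy $\varepsilon\in(0,1)$, and a failure probability $p\in(0,1)$. Choose $r\in(0,1)$ such that, with $\ell=\ln(1/r)$,
$$b^{70}\,r^\alpha\max\{\sqrt N\,\ell^2,\ 1/\varepsilon\}\le1 . \tag{5}$$
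For fixed $\alpha$, one can take $r^{-\alpha}$ equal to $b^{70}\max\{\sqrt N,1/\varepsilon\}$ up to logarithmic factors. Set
$$\bar k=\lceil20N\ell\rceil,\qquad \Delta=b\,r^{2+\alpha},\qquad \delta=\Delta/\sqrt{\bar k},\qquad h=r^{2+2\alpha},$$
$$\rho=\sqrt{\delta/(4b)},\qquad j_*=\lceil b^{-4}/h\rceil,\qquad \mathcal I=b^{12}MN\ell^3/h .$$

### 4.1 Local identification

Let $T_{\max}=h/b^3$ and $\lambda=1/T_{\max}$. Fix any number $n_s\ge1$ of samples and put $t_i=iT_{\max}/n_s$. From the measurements $\tilde x_i$ of $S^{t_i}(x,u)$, form the normalized Yosida estimate
$$\hat F(x,u)=\frac{\sum_ie^{-\lambda t_i}(\tilde x_i-x)}{\sum_ie^{-\lambda t_i}\,t_i}. \tag{6}$$
Average it over
$$n_r=1+\big\lceil\sigma^2b^{10}h^{-4}\ln(2b^2\mathcal I/p)\big\rceil$$
repetitions. A *local identification* at $x$ does this for $u=0,e_1,\dots,e_m$. It returns $\hat f(x)=\hat F(x,0)$ and the matrix $\hat g(x)$ with columns $\hat F(x,e_l)-\hat F(x,0)$.

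### 4.2 Initialization at the equilibrium

Let $\hat A$ have columns $r^{-2}\hat f(r^2e_i)$, and put $\hat G=\hat g(0)$ and $Q_0=\frac12D^2Q(0)$. Compute a symmetric matrix $\hat P$ within $r^\alpha$ of the stabilizing solution of
$$Q_0+\hat A^TX+X\hat A-X\hat G\hat G^TX=0. \tag{7}$$

### 4.3 Linear least squares and its uncertainty

Define the stencil
$$\mathcal S=\{0\}\cup\{\pm e_i\}\cup\{(e_i+e_j)/2:i<j\}\subset\mathbb R^n .$$
The method keeps a list of pairs $(y^{(i)},v^{(i)})$, $i\le k$, which is initially empty. Let $\beta$ minimize
$$\Delta^2|\beta|^2+\frac1{|\mathcal S|}\sum_{\xi\in\mathcal S}\big(\beta\cdot\varphi(r\xi)-r^2\xi^T\hat P\xi\big)^2+\sum_{i\le k}\big(\beta\cdot\varphi(y^{(i)})-v^{(i)}\big)^2, \tag{8}$$
and put $V_\beta=\beta\cdot\varphi$. The matrix of this quadratic problem is
$$\Lambda=\Delta^2I+\frac1{|\mathcal S|}\sum_{\xi\in\mathcal S}\varphi(r\xi)\varphi(r\xi)^T+\sum_{i\le k}\varphi(y^{(i)})\varphi(y^{(i)})^T .$$
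We measure the uncertainty at $x$, and around $x$, by
$$w(x)=|\Lambda^{-1/2}\varphi(x)|,\qquad W(x)=\max_{\xi\in\mathcal S}w(x+r\xi).$$

### 4.4 Policy evaluation by rollouts

A *rollout* from $x_0$ proceeds as follows at each point $x_j$.

1. If $W(x_j)>b^{30}$, it stops and is said to *escape*.
2. Otherwise, if $|x_j|\le\rho$, it stops and is said to *arrive*.
3. Otherwise, it makes a local identification at $x_j$ and sets
$$u_j=-\tfrac12\hat g(x_j)^T\nabla V_\beta(x_j),\qquad x_{j+1}=x_j+h\big(\hat f(x_j)+\hat g(x_j)u_j\big).$$

Its cost is $h\sum_j(Q(x_j)+|u_j|^2)$, summed over the steps taken. A rollout is *certified* if it arrives and $W\le b$ at all its points.

Rollouts are stored, and the tail of a rollout serves as the rollout of its first point. We apply the three terms above to points as well as to their stored rollouts.

### 4.5 Selection of the next data point

A useful data point is one that arrives, so that its value can be measured, and has $w>b$, so that the measurement is informative. Given a target $z$ that is not certified, the following *search* finds such a point. It starts from $(x,y)=(0,z)$ and repeats three operations.

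1. **Bisect.** While $|x-y|>r$, roll out from the midpoint. Replace $x$ by the midpoint if it is certified, and replace $y$ by it otherwise.
2. **Probe.** Skip this operation if $y$ escapes. Otherwise let $y_j$ be the last point of its rollout with $W(y_j)>b$. Replace $x$ by $y_{j+1}$, or by $0$ if $y_j$ is the final point. Replace $y$ by a point $y_j+r\xi$, $\xi\in\mathcal S$, at which $w>b$, and roll out from it. If this rollout arrives, return $y$ and its cost.
3. **Advance.** Now $y$ escapes. Replace $x$ and $y$ by the points of index $j_*$ on their rollouts.

Each *round* of the method solves (8) and rolls out from all targets. If all are certified, the method stops. Otherwise it runs the search for one uncertified target, appends the result to the list, discards the stored rollouts, and begins a new round.

The output is $V_\beta$ together with the gradient estimate
$$\hat p(x)=\big(1-\chi_r(x)\big)\nabla V_\beta(x)+2\chi_r(x)\hat Px,\qquad \chi_r(x)=\min\{1,\max\{0,2-|x|/r\}\}.$$

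## 5. Theoretical convergence

Call the targets *$\Gamma$-norming*, where $\Gamma\ge1$, if every $\varphi(x)$ with $x\in\mathcal X$ can be written as $\sum_ic_i\varphi(z_i)$ with $\sum_i|c_i|\le\Gamma$.

**Theorem 1 (Polynomial complexity).** *Let Assumptions 1 and 2 hold with $\zeta\le\delta/2$. With probability at least $1-p$, the method stops after at most $\bar k$ updates of the list and $\mathcal I$ local identifications, all experiments start in $\Omega$, and the following hold.*

1. *At every target, $|V_\beta(z_i)-V(z_i)|\le\varepsilon$ and $|\nabla V_\beta(z_i)-\nabla V(z_i)|\le\varepsilon$.*
2. *If the targets are $\Gamma$-norming, then $|V_\beta-V|\le\Gamma\varepsilon$ on $\mathcal X$. Moreover, $|\hat p(x)-\nabla V(x)|\le\Gamma\varepsilon|x|$ whenever the ball of radius $\varepsilon$ about $x$ lies in $\mathcal X$.*

*For fixed $\alpha$ and the choice of $r$ following (5), the reciprocal tolerance $1/\delta$ is polynomial in $b$, $N$ and $1/\varepsilon$. The numbers of experiments and operations are polynomial in $b$, $N$, $M$, $1/\varepsilon$, $\sigma$ and $\ln(1/p)$.*

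The proof is in Appendix A. The dimensions enter through $b\ge\max\{2n,m\}$. For $\alpha=1$, up to logarithmic factors,
$$\mathcal I=b^{O(1)}MN\max\{N^2,\varepsilon^{-4}\},\qquad \delta=b^{-O(1)}\min\{N^{-2},\,\varepsilon^3N^{-1/2}\}.$$

An $N$-norming set with at most $N$ points always exists. One maximizes the absolute determinant of the vectors $\varphi(z_i)$ within the span of $\varphi(\mathcal X)$ and applies Cramer's rule (Awerbuch and Kleinberg, 2008). Such a set depends only on $\varphi$ and $\mathcal X$, so finding it takes no experiments. The time needed to find it is not included in Theorem 1.

Turning a gradient into a feedback requires the input matrix, but not the drift. The input matrix may be known, or it may be fitted in a dictionary as in Zeng et al. (2024).

**Corollary 2 (Closed-loop guarantee).** *Suppose the conclusions of Theorem 1 hold with $\Gamma$-norming targets, and $\tau:=4b^3\Gamma^2\varepsilon^2\le\frac12$. Let $\Omega_0=\{V\le c_0\}$ be a sublevel set whose $\varepsilon$-neighbourhood lies in $\mathcal X$. Let $\tilde g$ be Lipschitz with $\|\tilde g-g\|\le\Gamma\varepsilon$ on $\Omega_0$. Then the Lipschitz feedback $\hat\kappa=-\frac12\tilde g^T\hat p$ leaves $\Omega_0$ invariant, and for every $x\in\Omega_0$,*
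$$|x(t)|\le b\,e^{-t/(4b^2)}|x|,\qquad J(x,\hat\kappa)\le(1+2\tau)V(x).$$

**Proof.** Assumption 1 gives $|\nabla V|\le b|x|$ and $V\le b|x|^2$; see (10). Hence $|\hat\kappa-\kappa^*|\le2b\Gamma\varepsilon|x|$ on $\Omega_0$, and so $|\hat\kappa-\kappa^*|^2\le\tau Q$. By (3), along the closed loop,
$$\dot V\le-(1-\tau)\big(Q+|\hat\kappa|^2\big)\le-V/(2b^2).$$
The second bound gives invariance and decay. Integrating the first gives $J\le V/(1-\tau)\le(1+2\tau)V$. ∎

## 6. Lower bounds

*1) Fixed designs.* Zeng et al. (2024) collect all experiments before solving the control problem. No method of that form has a guarantee like Theorem 1. Zanette (2021) proves a related separation between batch and online learning for Markov decision processes.

**Theorem 3 (Adaptivity is necessary).** *For every sufficiently large $n$, there are $N=n+1$ features and a family of smooth systems with $m=n$, $Q=|x|^2$ and a common constant $g$, with the following properties.*

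1. *Assumptions 1 and 2 hold with $\alpha=1$, $\zeta=0$, $b=n^{O(1)}$ and $\mathcal X=\{|x|\le2\}$.*
2. *Let $\sigma=1$. Suppose a method fixes its experiments, possibly at random, before seeing any data, and takes at most $e^{n/64}$ state measurements. Then, for some system in the family, it returns a locally Lipschitz feedback $\kappa$ with $J(e_1,\kappa)\le V(e_1)+1$ with probability less than $2/3$.*

The proof is in Appendix B. It also exhibits a norming set, so Theorem 1 and Corollary 2 solve the same task in polynomial time.

*2) The Hölder exponent.* The gain $r^\alpha$ disappears at $\alpha=0$. For that value, read Assumptions 1 and 2 with the norm $\|\cdot\|_{0,1}$ for $f$ and the norm $\|\cdot\|_{1,1}$ for $Q$, $V$ and $\varphi$.

**Theorem 4 (Hardness at $\alpha=0$).** *Consider instances satisfying Assumptions 1 and 2 with $\alpha=0$ and $\zeta=0$, in which $f,g,Q,\varphi,D\varphi$ are given by polynomial-time programs. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm computes $V$ at a given point of $\mathcal X$ within $\varepsilon$, with probability $2/3$, in time polynomial in $b$, $N$, $1/\varepsilon$ and the size of the instance.*

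The proof is in Appendix C. The hard value functions are smooth except at the origin.

## 7. Conclusion

For control-affine systems with a quadratic input cost, an accurate linear representation of a $C^{2,\alpha}$ optimal value function makes learning tractable, provided the experiments are chosen adaptively. The result concerns tractability, and the degree of our polynomial is far too large for direct use. The method also needs exact resets and a sampling rate that grows polynomially with the problem parameters.

The tolerated approximation error is smaller than the generic $N^{-1/2}$ rate of random features. The theorem therefore does not show that random features alone remove the curse of dimensionality. Some decay of the tolerance with $N$ is necessary in related decision problems (Du et al., 2020a), and the correct exponent here remains open. Another open question is whether the result extends to piecewise smooth value functions.

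## Appendix A. Proof of Theorem 1

We use $b\ge\max\{100,2n,m\}$ to absorb constants. Since $\sqrt{\bar k}\le5\sqrt{N\ell}$, condition (5) gives
$$r\le r^\alpha\le\varepsilon b^{-70},\qquad \rho\le r,\qquad r^4\le h\le\frac{\delta}{b^{70}\ell},\qquad \zeta\le\frac\Delta4 . \tag{9}$$

We have $V(0)=0$ and $\nabla V(0)=0$. Taylor's formula for $|x|<1$, and the uniform bounds for $|x|\ge1$, show that on $\mathcal N$
$$V\le b|x|^2,\qquad |\nabla V|\le b|x|,\qquad Q\ge V/b^2 . \tag{10}$$
Also $c\le b$, and $|x|\le b$ on $\mathcal N$. Finally, $V\ge|x|^2/b$ implies that $\sqrt V$ is Lipschitz along segments in $\mathcal N$ with constant $b^{3/2}/2\le b^2/20$.

**Step 1 (Local identification).** Let $x\in\Omega$ and $u\in\{0,e_1,\dots,e_m\}$. On the open unit ball about $x$, the field $F(\cdot,u)$ is bounded by $2b$ and is $2b$-Lipschitz. Hence
$$|S^t(x,u)-x-tF(x,u)|\le2b^2t^2\qquad(t\le T_{\max}),$$
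and the bias of (6) is at most $2b^2T_{\max}=2h/b$.

The weights in (6) lie in $[1/e,1]$, so the noise in each coordinate has standard deviation at most $6\sigma/T_{\max}$. If $\sigma>0$, the averaged noise in a coordinate exceeds $h/(4b)$ in absolute value with conditional probability at most
$$2\exp\Big(-\frac{n_rh^4}{1152\,\sigma^2b^8}\Big)\le\frac p{b^2\mathcal I}.$$
There are $n(m+1)\le b^2$ coordinates, and
$$2\sqrt m\,\Big(\frac{2h}b+\frac{\sqrt n\,h}{4b}\Big)\le h .$$
So, with probability at least $1-p$, each of the first $\mathcal I$ identifications that is made in $\Omega$ satisfies
$$|\hat f(x)-f(x)|\le h,\qquad \|\hat g(x)-g(x)\|\le h. \tag{11}$$

The rest of the proof is deterministic. We show that, as long as (11) holds, the method stays in $\Omega$ and uses at most $\mathcal I$ identifications.

**Step 2 (Initialization).** Put $A=Df(0)$, $G=g(0)$ and $P=\frac12D^2V(0)$. Then $Q_0,P\succeq I/b$ and $\|P\|\le b/2$. The quadratic terms of (2) give
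$$Q_0+A^TP+PA-PGG^TP=0 .$$
The points $0$ and $r^2e_i$ lie in $\Omega$ by (10). Each column of $\hat A-A$ has norm at most $br^{2\alpha}+h/r^2$, so $\|\hat A-A\|\le b^2r^{2\alpha}$.

Define $\tilde Q=-\hat A^TP-P\hat A+P\hat G\hat G^TP$. Then $\|\tilde Q-Q_0\|\le2b^3r^{2\alpha}$, so
$$(1-\vartheta)Q_0\preceq\tilde Q\preceq(1+\vartheta)Q_0,\qquad \vartheta=2b^4r^{2\alpha}.$$
By verification, $x^TPx$ is the value function of the linear system $(\hat A,\hat G)$ with state weight $\tilde Q$. In particular this system is stabilizable, and (7) has a stabilizing solution $\tilde P$. Comparing the costs of each input under the two weights gives
$$(1-\vartheta)\tilde P\preceq P\preceq(1+\vartheta)\tilde P .$$
Thus $\|\tilde P\|\le b$ and $\|\tilde P-P\|\le\vartheta b\le r^\alpha$. Consequently
$$\|\hat P-P\|\le2r^\alpha. \tag{12}$$

To compute $\hat P$, consider the convex set of matrices $0\preceq X\preceq bI$ for which the left side of (7) is positive semidefinite. Its largest element in the semidefinite order is $\tilde P$ (Willems, 1971), and it contains the ball of radius $b^{-3}$ about $b^{-3}I$. The ellipsoid method finds in polynomial time a feasible matrix whose trace is within $r^\alpha$ of the maximum (Grötschel et al., 1988). This matrix is within $r^\alpha$ of $\tilde P$.

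**Step 3 (Least squares).** Call the list *valid* if $k\le\bar k$, all $y^{(i)}$ lie in $\Omega$, and $|v^{(i)}-V(y^{(i)})|\le\delta/2$. The empty list is valid. In Steps 3–7 we fix a round with a valid list.

Evaluate (8) at $\beta^*$. By Taylor's formula and (12), each stencil residual is at most $\Delta/2+2r^{2+\alpha}+\zeta\le\Delta$. Each list residual is at most $\delta$. The objective at $\beta^*$ is therefore at most $2\Delta^2+\bar k\delta^2=3\Delta^2$.

This value exceeds the minimum by exactly $|\Lambda^{1/2}(\beta-\beta^*)|^2$, and the minimum is at least $\Delta^2|\beta|^2$. Hence
$$|\beta|\le2,\qquad |V_\beta(x)-V(x)|\le2\Delta\,w(x)+\zeta\quad(x\in\mathcal N). \tag{13}$$
For $\xi\in\mathcal S$ we have $\Lambda\succeq\varphi(r\xi)\varphi(r\xi)^T/|\mathcal S|$. Thus $W(0)^2\le|\mathcal S|\le3n^2\le b^2$, and the origin is certified.

**Step 4 (Interpolation).** We prove two facts for $x\in\Omega$:
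$$|\nabla V_\beta(x)-\nabla V(x)|\le\tfrac12b^2\big(1+W(x)\big)r^{1+\alpha}, \tag{14}$$
$$W(x)\le b\ \text{ and }\ |x'-x|\le b^{10}r\quad\Longrightarrow\quad w(x')\le b^{30}. \tag{15}$$

Let $d=V_\beta-V$. Its Hessian has Hölder constant at most $3b$, so its second-order Taylor remainder at distance $r$ is at most $3\Delta/2$. In the difference $d(x+re_i)-d(x-re_i)$ the quadratic terms cancel. By (13),
$$r|\partial_id(x)|\le2\Delta W(x)+\zeta+\tfrac32\Delta\le2\Delta\big(1+W(x)\big).$$
Since $2\sqrt n\le b/2$, this proves (14).

For (15), let $\Psi(\xi)=\Lambda^{-1/2}\varphi(x+r\xi)$. Write its second-order Taylor polynomial as
$$\Pi(\xi)=a_0+\sum_ia_i\xi_i+\sum_{i,j}a_{ij}\xi_i\xi_j,\qquad a_{ij}=a_{ji}.$$
Since $\|\Lambda^{-1/2}\|\le1/\Delta$, we have $|\Psi(\xi)-\Pi(\xi)|\le|\xi|^{2+\alpha}/2$ for $|\xi|\le b^{10}$. In particular $|\Pi|\le2b$ on $\mathcal S$.

The values at $0$ and $\pm e_i$ give $|a_0|,|a_i|\le2b$ and $|a_{ii}|\le4b$. The values at $(e_i+e_j)/2$ then give $|a_{ij}|\le16b$. For $|\xi|\le b^{10}$ we conclude that
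$$|\Psi(\xi)|\le2b\big(1+\sqrt n\,b^{10}+8nb^{20}\big)+\tfrac12b^{30}\le b^{30}.$$

**Step 5 (One rollout).** Suppose a step is taken at $x_j\in\Omega$, and put $F_j=\hat f(x_j)+\hat g(x_j)u_j$. By (11) and (13), $|u_j|\le2b^2$ and $|F_j|\le3b^3$. The step therefore has length at most $3b^3h\le r$ and lies in $\mathcal N$.

Since $W(x_j)\le b^{30}$, (11) and (14) give $|u_j-\kappa^*(x_j)|\le b^{33}r^{1+\alpha}$. Taylor's formula and (3) now yield
$$V(x_{j+1})-V(x_j)=-h\big(Q(x_j)+|u_j|^2\big)+hE_j, \tag{16}$$
where
$$|E_j|\le b^{66}h+bh(1+2b^2)+\tfrac92b^7h\le2b^{66}h\le\frac{2\delta}{b^4\ell}.$$
The three terms come from the policy error, the identification error and the Taylor remainder.

Because $|x_j|>\rho$, both $Q(x_j)$ and $V(x_j)$ exceed $\delta/(4b^2)$. Hence $|E_j|\le Q(x_j)/2$, and (10) gives
$$V(x_{j+1})\le\Big(1-\frac h{2b^2}\Big)V(x_j). \tag{17}$$
So every rollout that starts in $\Omega$ stays there, whether or not it eventually escapes.

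If step $j$ is taken, then $\delta/(4b^2)<be^{-jh/(2b^2)}$. By (9), $4b^3/\delta\le r^{-5}$, so $jh\le10b^2\ell$. A rollout therefore has at most $11b^2\ell/h$ steps. If it arrives, summing (16) gives
$$|\text{cost}-V(x_0)|\le11b^2\ell\cdot\frac{2\delta}{b^4\ell}+b\rho^2\le\frac\delta2 . \tag{18}$$

We also record that
$$\sqrt{V(x_0)}\le3b^9r\quad\Longrightarrow\quad x_0\text{ does not escape}. \tag{19}$$
Indeed, (17) gives $|x_j|\le3b^{19/2}r$ for all $j$. All stencil points are then within $b^{10}r$ of the origin, and (15) applies with $x=0$.

**Step 6 (Two neighbouring rollouts).** Let $x,y\in\Omega$ satisfy $|x-y|\le2r$, with $x$ certified and $y$ escaping. We claim that both rollouts continue beyond index $j_*$, and that
$$|x_{j_*}-y_{j_*}|\le3r,\qquad \sqrt{V(x_{j_*})}\le(1-b^{-7})\sqrt{V(x)}. \tag{20}$$

The field $F_\beta=f-\frac12gg^T\nabla V_\beta$ is $4b^3$-Lipschitz along segments in $\mathcal N$. By (11), each step velocity differs from $F_\beta$ by at most $3b^2h$. Therefore, while both rollouts continue and remain within $3r$ of each other,
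$$|x_{j+1}-y_{j+1}|\le(1+4b^3h)|x_j-y_j|+6b^2h^2 .$$
Since $j_*h\le2b^{-4}$, induction gives
$$|x_j-y_j|\le e^{8/b}\big(2r+12h/b^2\big)\le3r$$
for every $j\le j_*$ at which both points exist.

At such an index, $W(x_j)\le b$ and (15) give $W(y_j)\le b^{30}$. The rollout of $y$ ends by escaping, so it does not stop at $j$. If the rollout of $x$ stopped at $j$, then $|y_j|\le\rho+3r\le4r$. By (10) and (19), the tail from $y_j$ could not escape, which is a contradiction. Both rollouts therefore continue.

Finally, (17) and $j_*h\ge b^{-4}$ reduce $\sqrt V$ by a factor of at most $\exp(-b^{-6}/4)\le1-b^{-7}$. This proves (20).

**Step 7 (The search).** Every pass of the search begins with $x$ certified and $y$ not certified, and bisection preserves this. Let $s_t$ be the value of $\sqrt{V(x)}$ after the bisection in pass $t=0,1,\dots$. The first bisection takes place on the segment $[0,z]\subset\mathcal X$, so $s_0\le\sqrt c$. Put $\omega=b^2r/20$, which bounds the change in $\sqrt V$ over a distance $r$.

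After bisection, $\sqrt{V(y)}\le s_t+\omega$. Suppose the probe is carried out. Then $y$ arrives but is not certified, so the point $y_j$ exists. The new $x$ is certified, because it is the origin or starts a tail on which $W\le b$. By (17) its value does not exceed that of the old $y$. It is within $r$ of $y_j$, hence within $2r$ of the new $y$. Thus, whether or not the probe is skipped,
$$\sqrt{V(x)}\le s_t+\omega,\qquad |x-y|\le2r,\qquad \sqrt{V(y)}\le s_t+3\omega . \tag{21}$$

If the search has not returned, Step 6 applies. The advance gives a certified $x$ and an escaping $y$ at distance at most $3r$. The next bisection moves $x$ by at most $3r$. Hence
$$s_{t+1}\le(1-b^{-7})(s_t+\omega)+3\omega\le(1-b^{-7})s_t+b^2r,$$
and so
$$s_t\le(1-b^{-7})^t\sqrt c+b^9r. \tag{22}$$

These estimates justify, by induction, each use of Steps 5 and 6. Every point from which a new rollout is started satisfies $\sqrt V\le\sqrt c+2b^9r$, so it lies in $\Omega$ by (9).

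If $t\ge2b^7\ell$, then (21) and (22) give $\sqrt{V(y)}\le3b^9r$. By (19), $y$ cannot escape, so the advance in pass $t$ cannot occur. The search therefore returns within $2b^7\ell+2$ passes. Its output $y\in\Omega$ satisfies $w(y)>b$, and by (18) the returned cost is within $\delta/2$ of $V(y)$.

The first bisection uses at most $1+\log_2(b/r)$ rollouts. Each later bisection uses at most two, and each probe uses one. The total is at most $10b^7\ell$.

**Step 8 (Termination and accuracy).** Appending $y$ multiplies $\det\Lambda$ by $1+w(y)^2\ge2$. Initially $\det\Lambda\ge\Delta^{2N}$. After $k$ updates, $\operatorname{tr}\Lambda\le N\Delta^2+(k+1)b^2$, and $b^2/\Delta^2\le r^{-6}$. The arithmetic–geometric mean inequality gives
$$2^{k/N}\le1+\frac{k+1}N\,r^{-6}\le\Big(\frac kN+2\Big)r^{-6}\le2^{k/(2N)+2}\,r^{-6}.$$
Hence $k/N\le4+12\log_2(1/r)\le20\ell$. The enlarged list is therefore valid. By induction, the method stops after at most $\bar k$ updates.

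The number of local identifications is at most
$$n+1+(\bar k+1)(M+10b^7\ell)\,\frac{11b^2\ell}h\le\mathcal I .$$
Each uses $(m+1)n_r$ experiments. Each point of a rollout requires $|\mathcal S|\le b^2$ evaluations of $w^2$, and each round requires one $N\times N$ matrix inversion. Together with Step 2, this proves the complexity claims.

At termination, $W(z_i)\le b$ for every target. By (9), (13) and (14), the errors in the value and the gradient are at most $3b^2r^{2+\alpha}$ and $b^3r^{1+\alpha}$. Both are at most $\varepsilon$, which proves part 1.

If the targets are $\Gamma$-norming, the triangle inequality gives $w\le\Gamma b$ on $\mathcal X$. Then (13) gives the uniform bound on the value. If the $\varepsilon$-ball about $x$ lies in $\mathcal X$, then $W(x)\le\Gamma b$. For $|x|\ge r$, (14) gives
$$|\nabla V_\beta(x)-\nabla V(x)|\le\Gamma b^3r^\alpha|x|\le\Gamma\varepsilon|x| .$$
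For $|x|\le2r$, (12) gives
$$|2\hat Px-\nabla V(x)|\le\big(4r^\alpha+b(2r)^\alpha\big)|x|\le\varepsilon|x| .$$
The vector $\hat p(x)$ is a convex combination of these two estimates, each used only in its range. This proves part 2. ∎

## Appendix B. Proof of Theorem 3

Fix a smooth nondecreasing function $s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $\hat x=x/|x|$, and let $C$ denote absolute constants.

**Step 1 (Two value functions).** Put
$$\chi(t)=s(8t-1)\exp\big(-n\,s(3-4t)\big).$$
Then $\chi=0$ for $t\le\frac18$ and $\chi=1$ for $t\ge\frac34$. For $t\le\frac12$ we have $\chi+|\chi'|\le Ce^{-n}$. For $t\ge\frac14$ we have $\chi'/\chi=4ns'(3-4t)$.

For $\theta\in\{\pm n^{-1/2}\}^n$, define
$$E(x)=\frac{\chi(|x|)\,\theta\cdot x}{C_0n},\qquad U_\pm=|x|^2\pm E .$$
The absolute constant $C_0\ge1$ is chosen so that $|\nabla E|\le|x|$. Then $\frac12|x|^2\le U_\pm\le\frac32|x|^2$ and $|\nabla U_\pm|\ge|x|$.

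**Step 2 (Two drifts).** Let
$$a=\frac{|\nabla E|^2}{8|x|^2},\qquad \theta_\perp=\theta-(\theta\cdot\hat x)\hat x,\qquad \eta=s(4|x|-1)\,s(3-4|\theta\cdot\hat x|),$$
and set
$$f_0=ax+\eta\,(1-a)\Big(1+\frac{|x|\chi'(|x|)}{\chi(|x|)}\Big)(\theta\cdot x)\frac{\theta_\perp}{|\theta_\perp|^2}.$$
On the support of $\eta$ we have $|x|\ge\frac14$ and $|\theta_\perp|^2\ge\frac7{16}$, so $f_0$ is smooth. Direct computation gives
$$2x\cdot f_0=\tfrac14|\nabla E|^2,\qquad \nabla E\cdot f_0=\big(a+\eta(1-a)\big)\,x\cdot\nabla E .$$
Therefore
$$H_\pm:=|x|^2+\nabla U_\pm\cdot f_0-\tfrac14|\nabla U_\pm|^2=\mp(1-\eta)(1-a)\,x\cdot\nabla E .$$

Define $f_\pm=f_0-H_\pm\nabla U_\pm/|\nabla U_\pm|^2$. These fields vanish near $0$. Their first two derivatives are bounded on $\mathbb R^n$ by some $L=n^{O(1)}$ with $L\ge n$, independent of $\theta$. Moreover,
$$f_+=f_-\ \text{ on }\{|x|\ge\tfrac12,\ |\theta\cdot\hat x|\le\tfrac12\},\qquad |f_+-f_-|\le Ce^{-n}\ \text{ on }\{|x|\le\tfrac12\}. \tag{23}$$

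Let $\mu=1/(400C_0^2n^2L)$. The family consists of the systems
$$\dot x=\mu\big(f_\pm(x)+u\big),$$
over all $\theta$ and both signs. By construction $U_\pm/\mu$ solves (2). By verification it is the value function, with optimal feedback $\kappa_\pm=-\frac12\nabla U_\pm$.

Take
$$\varphi=\frac2\mu\big(|x|^2,\ \chi(|x|)x_1,\ \dots,\ \chi(|x|)x_n\big).$$
The set $\mathcal N$ lies in the ball of radius $5$, and part 1 follows. The points $e_1,\dots,e_n,-e_1$ are $O(\sqrt n)$-norming. The sublevel set through $e_1$ lies in the ball of radius $\sqrt3$, so Corollary 2 applies to it.

**Step 3 (A fixed design cannot detect the sign).** Suppose there are $K\le e^{n/64}$ measurements, and draw $\theta$ uniformly. By Hoeffding's inequality, with probability at least $1-2Ke^{-n/32}$, every nonzero initial state of the design satisfies $|\theta\cdot\hat x|\le\frac14$.

An experiment starting at $x$ moves by at most $2\mu(L|x|+\sqrt n)\le(|x|+1)/100$. If $|x|\le0.4$, it stays in $\{|x|\le\frac12\}$. Otherwise, on the event above, it stays in $\{|\theta\cdot\hat x|\le\frac12\}$. By (23) and Gronwall's inequality, the trajectories for the two signs differ by at most $e^{-n}$ when $n$ is large. The two Gaussian laws of the data are then within total variation distance $\sqrt K\,e^{-n}$.

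**Step 4 (No feedback serves both signs).** For $n\ge16$, on the ball of radius $\frac18$ about $e_1$, we have
$$f_+=f_-,\qquad |\kappa_+-\kappa_-|=\frac1{C_0n},\qquad |\kappa_+|\le2 .$$
Under any locally Lipschitz feedback, the two trajectories from $e_1$ coincide until their exit time $t_*$ from this ball.

Suppose both excess costs are at most $1$. Then $t_*<\infty$, and (4) gives $\int|u-\kappa_+|^2dt\le1$. Hence
$$\tfrac18\le\mu\big((2L+2)t_*+\sqrt{t_*}\big)\le\mu(5Lt_*+1),$$
so $t_*\ge1/(80L\mu)$. By (4) again, the sum of the two excess costs is at least
$$\frac{t_*}{2C_0^2n^2}\ge\frac1{160C_0^2n^2L\mu}=\frac52,$$
which is a contradiction.

The sets of successful feedbacks for the two signs are thus disjoint. By Step 3, the success probability averaged over the design, $\theta$ and the sign is at most
$$\tfrac12\big(1+2Ke^{-n/32}+\sqrt K\,e^{-n}\big)<\tfrac23$$
for large $n$. ∎

## Appendix C. Proof of Theorem 4

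We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Take such a formula in $n\ge3$ variables, with solution $\varsigma\in\{\pm1\}^n$. Let $s$ be the function of Appendix B, chosen to be computable in polynomial time together with its derivative. Put
$$\theta=\varsigma/\sqrt n,\qquad q=\frac1{8n},\qquad d(x)=1-(\theta\cdot\hat x)^2,$$
$$\psi(x)=|x|^2\Big(1-s\Big(\frac{d(x)}{2q}-1\Big)\Big),\qquad V(x)=|x|^2-(1+q)(\theta\cdot x)^2+2q\,\psi(x).$$
Then $\psi=|x|^2$ where $d\le2q$, and $\psi=0$ where $d\ge4q$. Since
$$V=|x|^2\big((1+q)d-q\big)+2q\psi,$$
we have $V\ge q|x|^2$ everywhere. By homogeneity, $|\nabla V|\ge2q|x|$.

Set $g=I$ and $Q=q|x|^2$, and define
$$H=Q+\tfrac{1-q}2\,x\cdot\nabla V-\tfrac14|\nabla V|^2,\qquad f=\tfrac{1-q}2\,x-H\,\frac{\nabla V}{|\nabla V|^2},\qquad f(0)=0 .$$
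Then $V$ solves (2), and it is the value function by verification.

The maps $f$, $\nabla V$ and $\nabla\psi$ are homogeneous of degree one, with derivatives bounded by $n^{O(1)}$ on the unit sphere. They are therefore Lipschitz with constants $n^{O(1)}$. As features take the products $x_ix_j$ and $\psi$, multiplied by $4n$. The assumptions then hold on $\mathcal X=\{|x|\le1\}$ with $\alpha=0$, $\zeta=0$ and $b=n^{O(1)}$.

We next show that $f$ and $\psi$ can be evaluated without knowing $\varsigma$. Where $d\ge4q$, the function $V$ and its gradient agree with those of a quadratic form whose eigenvalues are $1$ and $-q$. Both are roots of $q+(1-q)t-t^2$. Hence $H=0$ and $f=\frac{1-q}2x$ there.

Where $d<4q=1/(2n)$, write $\hat x=(\theta\cdot\hat x)\theta+x_\perp$. Then $|x_\perp|^2=d<(1-d)/n$, and $(1-d)/n$ is the square of each coordinate of $(\theta\cdot\hat x)\theta$. It follows that $\operatorname{sign}(x)=\pm\varsigma$.

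A program can therefore test whether $\operatorname{sign}(x)$ or its negative satisfies the formula. If neither does, it returns $\psi=0$, $\nabla\psi=0$ and $f=\frac{1-q}2x$. Otherwise it knows $\theta$ and uses the formulas above.

Finally, $d((e_1+e_j)/2)\ge1-2/n\ge4q$ for $j\ge2$, so
$$V\Big(\frac{e_1+e_j}2\Big)=\frac12-\frac{1+q}n\,\mathbf 1\{\varsigma_1=\varsigma_j\}.$$
Suppose these $n-1$ values can be computed within $1/(2n)$ in randomized polynomial time. After amplifying the success probability by repetition, they determine $\varsigma$ up to sign. Testing both signs finds the satisfying assignment, so $\mathrm{NP}=\mathrm{RP}$. ∎
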